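\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\PW}{\mathsf{PW}\langle 1\rangle}

\title{Possible Winners on a Line under Truncated Voting Rules:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study elections in which $m$ candidates occupy known points of the real line,
each of $n$ voters lies somewhere in a known interval, and voters rank the
candidates by distance, with a common tie-breaking rule. Shachnai, Shavitt and
Wiese proved that, for every $k$-truncated scoring rule with constant $k$, one can
decide in time $O(n^{1+k+3k^2}m^3)$ whether a given candidate is a possible winner.
We give a short, self-contained proof of this theorem with the same time bound.
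The outcomes in which the candidate wins are written as walks in a directed graph.
The voters are then removed one at a time, each by replacing some two-arc walks
with single arcs, and the answer is read off one entry of the final adjacency
matrix. The same argument gives a polynomial-time algorithm for every scoring rule
that is constant outside its first $k$ and last $k$ positions, again for
constant $k$.
\end{abstract}

\section{Introduction}

In one-dimensional spatial voting, candidates and voters are points on an axis, and
a voter likes a candidate more the nearer that candidate is. The candidates usually
announce their positions, while those of the voters can only be estimated. Imber et
al.~\cite{imber} model this by giving an interval for each voter. A candidate is a
\emph{possible winner} if the voters can be placed in their intervals so that nobody
outscores this candidate. The corresponding decision problem is denoted by $\PW$.

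The complexity of $\PW$ has been studied one family of scoring rules at a time.
Imber et al.\ gave polynomial-time algorithms for two-valued rules, for weighted
veto rules, and for the rules $(2,\dots,2,1,\dots,1,0,\dots,0)$ with more twos than
zeros. The main theorem of Shachnai, Shavitt and Wiese~\cite[Theorem~1]{ssw} adds
all \emph{$k$-truncated} rules with constant $k$, that is, all rules that award
points only to a voter's $k$ favorites. Their proof, the only one we know of, takes
seven lemmas. It turns each voter into a job whose demand for machines varies over
time, shows that the demand patterns of these jobs can be suitably ordered, and
extends a decomposition of schedules due to Baptiste~\cite{baptiste}. A dynamic
program then splits each subproblem in two and divides the machines between the
parts where they overlap.

We prove the same theorem without splitting the instance into subproblems. A winning
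placement must meet two requirements, and we treat them separately. The first is
that the scores come out right. This depends only on the sorted list of occupied
positions, and we describe the good lists by walks in a graph of polynomial size
(Lemma~\ref{lem:reduction}). The second is that the listed positions can be handed
out to the voters. For one list this is decided greedily: the voter whose interval
ends first takes the leftmost position in her interval. Our main observation is that
this step can be carried out on \emph{all walks at once}, by changing the arcs of
the graph and keeping its vertices (Lemma~\ref{lem:remove}). The algorithm does this
$n$ times.

Since the second part knows nothing about scores, the proof extends in a few lines
to rules that also distinguish a constant number of last places, such as
$(2,1,\dots,1,0)$. Table~\ref{tab:results} lists both results.

\begin{table}[ht]
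\centering
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Rules ($k$ constant)} & \textbf{Earlier work} & \textbf{This paper}\\
\midrule
$k$-truncated & $O(n^{1+k+3k^2}m^3)$ \cite{ssw}
  & same bound [Theorem~\ref{thm:main}]\\
constant outside the first and last $k$ positions
  & special cases in P \cite{imber,ssw} & in P [Theorem~\ref{thm:both}]\\
\bottomrule
\end{tabular}
\caption{Results for $\PW$ with $n$ voters, $m$ candidates and common tie-breaking.}
\label{tab:results}
\end{table}

\subsection{Related Work}

Possible winners were introduced by Konczak and Lang~\cite{konczak} for preferences
given as partial orders. In the spatial model, the closest work is~\cite{ssw}. We
keep two of its ideas: cutting the line at midpoints between candidates, which also
appears in~\cite{imber}, and trying each of the $O(n^k)$ possible scores of the
winner. We do not use any of its lemmas.

Greedy matching of points to intervals is classical; see Glover~\cite{glover} and
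Lipski and Preparata~\cite{lipski}. The swap in our proof of Lemma~\ref{lem:remove}
is the standard earliest-deadline exchange, which also underlies the decompositions
in~\cite{baptiste,ssw}. D\"urr and Hurand~\cite{durr} simplified several scheduling
algorithms by separating the choice of anonymous slots from the assignment of jobs
to them. They choose the slots by a totally unimodular linear program, whereas we
keep all choices in a graph. Storing running totals in the vertices of a graph is a
routine device of dynamic programming, and our update of the arcs resembles a step
of Warshall's transitive closure algorithm~\cite{warshall}. What we add is the
execution of the greedy rule on the graph itself, and the resulting proof.

\section{Preliminaries}

\subsection{Spatial Voting and Voting Rules}

Write $[n]=\{1,\dots,n\}$. The candidates are points $c_1<\dots<c_m$ of
$\mathbb{R}$, with $m\ge2$. A voter at $x\in\mathbb{R}$ ranks them by increasing
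distance from $x$. As in~\cite{ssw}, ties are resolved by an arbitrary fixed rule
shared by all voters, so the ranking depends on $x$ alone.

A \emph{positional scoring rule} specifies for each $m$ integers
$s(1)\ge\dots\ge s(m)\ge0$, not all equal. A voter awards $s(r)$ points to her $r$th
choice. The rule is \emph{$k$-truncated} if the positive entries are exactly
$s(1),\dots,s(k)$. These entries may depend on $m$ and may be large.

\subsection{Partial Spatial Voting}

An instance of $\PW$ consists of the candidates, a distinguished candidate
$c^*=c_{i^*}$, and an interval $P_j=[\ell_j,u_j]$ for each voter $j\in[n]$. A
\emph{completion} places each voter $j$ at a point of $P_j$. The question is whether
in some completion the total score of $c^*$ is at least that of every other
candidate.

In time bounds, $k$ is a constant, the vector $s$ is given, and arithmetic
operations and comparisons have unit cost. For rational input, all numbers that we
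compute have polynomial length.

\section{$\PW$ with $k$-Truncated Voting Rules}\label{sec:main}

We define a problem about walks in labeled graphs, reduce $\PW$ to it, and then
solve it.

\subsection{The Interval Walk Problem}

A \emph{monotone graph} is a directed graph, possibly with loops, with two
distinguished vertices $\alpha$ and $\omega$ and an integer label $\lambda(q)$ on
each vertex $q$, such that $\lambda(p)\le\lambda(q)$ for every arc $(p,q)$.

\begin{definition}
Let $G$ be a monotone graph, and let $I_j=[a_j,b_j]$, $j\in[n]$, be intervals with
$\lambda(\alpha)<a_j\le b_j<\lambda(\omega)$. A walk
$\alpha=q_0,q_1,\dots,q_{n+1}=\omega$ in $G$ \emph{fits} $I_1,\dots,I_n$ if there is
a permutation $\pi$ of $[n]$ with $\lambda(q_{\pi(j)})\in I_j$ for all $j$. The
\emph{interval walk problem} asks whether such a walk exists.
\end{definition}

A walk may repeat vertices. For $n=0$, the question is whether $(\alpha,\omega)$ is
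an arc.

\subsection{Reduction from $\PW$ to Interval Walks}

We first determine where a candidate can earn points.

\begin{lemma}\label{lem:top}
For $i,r\in[m]$, the points at which $c_i$ is ranked among the top $r$ form an
interval containing $c_i$. Each finite endpoint of this interval is one of the
midpoints $(c_i+c_{i\pm r})/2$.
\end{lemma}

\begin{proof}
A candidate lying between two others is strictly closer to the voter than the
farther of those two. Hence every initial part of a ranking is a block of
consecutive candidates. If $c_i$ is in the top $r$, then $c_{i-r}$ and $c_{i+r}$ are
not. If $c_i$ has rank $r'>r$, then it is at one end of the block of the top $r'$,
so $c_{i-r}$ or $c_{i+r}$ is ranked above it. Thus $c_i$ is in the top $r$ exactly
when it is preferred to each of $c_{i-r},c_{i+r}$ that exists. Each such preference
holds on an open or closed half-line that contains $c_i$ and ends at the
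corresponding midpoint.
\end{proof}

Cut the line at the midpoints $(c_i+c_{i+r})/2$ with $r\in[k]$ and $i+r\le m$. The
cut points and the open intervals that remain are the \emph{segments}. Number them
$1,\dots,L$ from left to right, where $L\le2km+1$. The segments that meet $P_j$ form
a range $I_j=[a_j,b_j]\subseteq[1,L]$.

By Lemma~\ref{lem:top}, the score that $c_i$ receives from a voter in segment $e$
depends only on $e$. Call it $\sigma_i(e)$, let
$\sigma(e)=(\sigma_1(e),\dots,\sigma_m(e))$, and put
$\sigma(0)=\sigma(L+1)=\mathbf{0}$. By the same lemma, the segments in which $c_i$
is in the top $k$ form a nonempty range $[f_i,g_i]\subseteq[1,L]$, the \emph{span}
of $c_i$. Thus $\sigma_i$ vanishes outside the span of $c_i$, and each segment lies
in $k$ spans.

Let $S$ be the set of sums of at most $n$ terms from $s(1),\dots,s(k)$, with
repetition allowed. Then $0\in S$ and $|S|\le(n+1)^k$. For each $M\in S$, to be
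thought of as the score of $c^*$, we define a monotone graph $G_M$.
\begin{itemize}
\item The vertices are the pairs $(e,y)$ with $e\in\{0,\dots,L+1\}$ and $y\in S^m$
such that $y_i=0$ whenever $e<f_i$, and $y_i=M$ whenever $e>g_i$. The label of
$(e,y)$ is $e$.
\item There is an arc from $(e,y)$ to $(e',y')$ if $e\le e'$ and
\begin{equation}\label{eq:arc}
y+\sigma(e')\le y' \quad\text{coordinatewise, with equality in coordinate } i^*.
\end{equation}
\item The distinguished vertices are $\alpha=(0,\mathbf{0})$ and
$\omega=(L+1,(M,\dots,M))$.
\end{itemize}
Informally, we count the votes from left to right, and $y$ holds the running totals.
Once a candidate can earn nothing more, we raise its total to $M$ and so need not
remember it. For each $e$, at most $k$ coordinates of $y$ are free. The number of
vertices is therefore at most
\begin{equation}\label{eq:size}
N:=(2km+3)(n+1)^{k^2}=O(m\,n^{k^2}).
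\end{equation}

\begin{lemma}\label{lem:reduction}
Candidate $c^*$ is a possible winner if and only if, for some $M\in S$, the graph
$G_M$ has a walk that fits $I_1,\dots,I_n$.
\end{lemma}

\begin{proof}
Suppose that a walk in $G_M$ with labels $e_0,\dots,e_{n+1}$ fits the intervals by
means of $\pi$. Place voter $j$ at a point of $P_j$ in segment $e_{\pi(j)}$.
Summing~\eqref{eq:arc} along the walk gives
$\sigma(e_1)+\dots+\sigma(e_n)\le(M,\dots,M)$, with equality in coordinate $i^*$. So
$c^*$ wins.

Conversely, take a completion in which $c^*$ wins, and let $M\in S$ be its score.
List the segments of the voters in order, $e_1\le\dots\le e_n$, and put $e_0=0$ and
$e_{n+1}=L+1$. For $0\le h\le n+1$ define $y^h\in S^m$ by
\[
y^h_i=\begin{cases}
\sigma_i(e_1)+\dots+\sigma_i(e_h) & \text{if } e_h\le g_i,\\
M & \text{if } e_h>g_i.
\end{cases}
\]
The sum is $0$ when $e_h<f_i$, so each $(e_h,y^h)$ is a vertex. The first is
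$\alpha$ and the last is $\omega$. We check~\eqref{eq:arc} in coordinate $i$ for the
step from $h-1$ to $h$. If $e_h\le g_i$, it holds with equality. If $e_h>g_i$, then
$\sigma_i$ vanishes on $e_h,\dots,e_{n+1}$, so the left side is either $M$ or the
total score of $c_i$, while the right side is $M$. That total is at most $M$, and it
equals $M$ for $i=i^*$. The vertices thus form a walk, and it fits the intervals
because $e_1,\dots,e_n$ are the segments of the voters.
\end{proof}

\subsection{An Algorithm for Interval Walks}

Let $G$ be any monotone graph and let $I=[a,b]$. An arc $(p,r)$ \emph{crosses} $a$
if $\lambda(p)<a\le\lambda(r)$. Define a graph $G/I$ with the same vertices and
labels as $G$, whose arcs are
\begin{itemize}
\item the arcs of $G$ that do not cross $a$, and
\item a \emph{shortcut} $(p,r)$ whenever $G$ has arcs $(p,q)$ and $(q,r)$ with
$\lambda(p)<a\le\lambda(q)\le b$.
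\end{itemize}
Every shortcut crosses $a$, since $\lambda(q)\le\lambda(r)$. In particular, $G/I$ is
monotone.

\begin{lemma}\label{lem:remove}
Suppose that $b_1\le b_j$ for all $j\in[n]$. Then $G$ has a walk that fits
$I_1,\dots,I_n$ if and only if $G/I_1$ has a walk that fits $I_2,\dots,I_n$.
\end{lemma}

\begin{proof}
In either graph, labels never decrease along a walk from $\alpha$ to $\omega$, so
exactly one step of the walk crosses $a_1$.

Take a walk in $G/I_1$ that fits $I_2,\dots,I_n$. Its crossing step is a shortcut,
and its other steps are arcs of $G$. Put back the middle vertex $q$ of the shortcut
and assign it to $I_1$. The result is a walk in $G$ that fits $I_1,\dots,I_n$.

Now let the walk $q_0,\dots,q_{n+1}$ in $G$ fit $I_1,\dots,I_n$ by means of $\pi$,
and let $(q_{h-1},q_h)$ be its crossing step. Since $\lambda(q_{\pi(1)})\ge a_1$, we
have $1\le h\le\pi(1)$. Hence $h=\pi(j)$ for some $j$, and
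\[
\max\{a_1,a_j\}\le\lambda(q_h)\le\lambda(q_{\pi(1)})\le b_1\le b_j .
\]
Both labels lie in $I_1\cap I_j$, so after swapping $\pi(1)$ and $\pi(j)$ we may
assume that $\pi(1)=h$. Delete $q_h$ from the walk. The new step $(q_{h-1},q_{h+1})$
is a shortcut, and the other steps do not cross $a_1$. This leaves a walk in $G/I_1$
that fits $I_2,\dots,I_n$.
\end{proof}

Lemmas~\ref{lem:reduction} and~\ref{lem:remove} give the theorem of Shachnai,
Shavitt and Wiese.

\begin{theorem}\label{thm:main}
For every constant $k$ and every $k$-truncated scoring rule, $\PW$ can be solved in
time $O(n^{1+k+3k^2}m^3)$.
\end{theorem}

\begin{proof}
Number the voters so that $b_1\le\dots\le b_n$. For each $M\in S$, compute
\[
(\cdots((G_M/I_1)/I_2)\cdots)/I_n ,
\]
and answer yes if and only if one of these graphs contains the arc
$(\alpha,\omega)$. This is correct by Lemma~\ref{lem:reduction} and $n$ applications
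of Lemma~\ref{lem:remove}.

Computing the segments, the vectors $\sigma(e)$, the sorted ranges $I_j$ and the set
$S$ takes time $O(m^3+nm+n^k\log n)$. For each $M$, the adjacency matrix of $G_M$ is
built in time $O(mN^2)$, which is $O(N^3)$. Each of the $n$ updates takes time
$O(N^3)$, by inspecting all triples $(p,q,r)$. By~\eqref{eq:size}, the total is
$O(n^k\cdot n\cdot N^3)=O(n^{1+k+3k^2}m^3)$.
\end{proof}

\section{$\PW$ with Rules Truncated at Both Ends}

The proof of Lemma~\ref{lem:reduction} does not use the signs of the scores. It
needs only that each $\sigma_i$ vanishes outside a nonempty range
$[f_i,g_i]\subseteq[1,L]$ and that all running totals lie in $S$. This yields the
following extension.

\begin{theorem}\label{thm:both}
Let $k$ be a constant. Then $\PW$ can be solved in polynomial time for every
positional scoring rule that satisfies $s(k+1)=\dots=s(m-k)$ whenever $m>2k$.
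\end{theorem}

\begin{proof}
If $m\le2k$, the score vector is $k'$-truncated for some $k'\le2k$, and
Theorem~\ref{thm:main} applies. Otherwise subtract $s(k+1)$ from all entries, which
does not change the winners. Only the first $k$ and the last $k$ entries can now be
nonzero. Let $S$ consist of the sums of at most $n$ of them, with repetition
allowed, so that $|S|\le(n+1)^{2k}$. Cut the line at the midpoints of all pairs of
candidates. This gives $L=O(m^2)$ segments, on each of which the ranking is
constant.

A voter's top $m-k$ candidates are consecutive, so they include
$c_{k+1},\dots,c_{m-k}$. These middle candidates therefore receive a nonzero score
only when they are in the top $k$, and we define their spans as before. The other
$2k$ candidates get the span $[1,L]$. Every segment then lies in at most $3k$ spans,
so $G_M$ has at most $(L+2)|S|^{3k}$ vertices. Lemma~\ref{lem:reduction} still
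holds, and the algorithm of Theorem~\ref{thm:main} runs in polynomial time.
\end{proof}

\section{Conclusion}

For constant $k$, the tractability of $\PW$ under $k$-truncated rules follows from
two facts. A left-to-right count of the votes has only $k$ totals open at a time,
and the greedy rule for matching points to intervals can be run on a monotone graph
without adding vertices. The second fact does not depend on the voting rule. The
first has no evident counterpart for Borda, where almost all totals stay open
throughout, and our argument does not settle that case. It also leaves open whether
$\PW$ under $k$-truncated rules is fixed-parameter tractable in $k$.

\begin{thebibliography}{9}

\bibitem{baptiste}
P.~Baptiste.
\newblock Scheduling equal-length jobs on identical parallel machines.
\newblock \emph{Discrete Applied Mathematics}, 103(1--3):21--32, 2000.

\bibitem{durr}
C.~D\"urr and M.~Hurand.
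\newblock Finding total unimodularity in optimization problems solved by linear
programs.
\newblock \emph{Algorithmica}, 59(2):256--268, 2011. arXiv:cs/0602016.

\bibitem{glover}
F.~Glover.
\newblock Maximum matching in a convex bipartite graph.
\newblock \emph{Naval Research Logistics Quarterly}, 14:313--316, 1967.

\bibitem{imber}
A.~Imber, J.~Israel, M.~Brill, H.~Shachnai, and B.~Kimelfeld.
\newblock Spatial voting with incomplete voter information.
\newblock In \emph{Proceedings of AAAI}, pages 9790--9797, 2024. arXiv:2302.08929.

\bibitem{konczak}
K.~Konczak and J.~Lang.
\newblock Voting procedures with incomplete preferences.
\newblock In \emph{IJCAI-05 Multidisciplinary Workshop on Advances in Preference
Handling}, 2005.

\bibitem{lipski}
W.~Lipski~Jr. and F.~P. Preparata.
\newblock Efficient algorithms for finding maximum matchings in convex bipartite
graphs and related problems.
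\newblock \emph{Acta Informatica}, 15:329--346, 1981.

\bibitem{ssw}
H.~Shachnai, R.~Shavitt, and A.~Wiese.
\newblock Finding possible winners in spatial voting with incomplete information.
\newblock In \emph{Proceedings of IJCAI}, pages 4048--4056, 2025. Full version:
arXiv:2505.12451.

\bibitem{warshall}
S.~Warshall.
\newblock A theorem on Boolean matrices.
\newblock \emph{Journal of the ACM}, 9(1):11--12, 1962.

\end{thebibliography}

\end{document}
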